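# Orienting a locally faithful Bayesian network of bounded degree can require independence tests of linear order

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a lower bound for the edge orientation phase of Bayesian network learning. Max-Min Hill-Climbing (*MMHC*) finds a skeleton with independence tests and orients it with a score. Its authors report that orienting with tests worked worse in finite samples, and leave the reason open. We construct two locally faithful networks on $n$ variables, with bounded degree and bounded domains, that have the same skeleton and the same independencies for all conditioning sets of size up to $cn$. Each distribution admits exactly one orientation of the skeleton, and the two orientations differ on more than $n/3$ edges. Correct test outcomes of order up to $cn$ therefore cannot decide between them, and valid tests of higher order need exponentially many samples. In contrast, *MMHC* with a suitable critical value, order limit and tie rule recovers either network from $O(\log n)$ samples. The linear order is optimal up to a constant factor. Our distributions contain zeros, which we show is necessary when tests are exact. For tests with a detection threshold, the separation extends to positive, faithful networks.

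**Keywords** Bayesian networks · Structure learning · Conditional independence · Lower bounds

## 1. Introduction

A Bayesian network can be learned from two kinds of evidence. Constraint-based algorithms ask whether conditional independencies hold. Search-and-score algorithms measure how well each variable is predicted by its candidate parents. The Max-Min Hill-Climbing algorithm (*MMHC*) of Tsamardinos, Brown and Aliferis (2006) uses both. Its subroutine *MMPC* identifies the skeleton with tests, and a greedy search then orients the edges with a score.

Only the first phase has a guarantee. That guarantee needs just *local faithfulness*: adjacent variables remain dependent whatever else is conditioned on (Tsamardinos et al., 2006, Section 13). In their Section 5, the authors point out that constraint-based orientation would make the whole algorithm sound for faithful distributions. They also report that it did worse than the search in informal experiments, and propose the difference as a topic for study.

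One might blame the particular rules they tried. Those rules inspect few tests, and a better algorithm could combine all the tests that the sample supports. Sparsity also seems to help. In a faithful network of degree $\Delta$, conditioning sets of size $\Delta$ determine the equivalence class (Spirtes, Glymour & Scheines, 2000).

In this paper we show that, under local faithfulness, no way of combining correct low-order test outcomes closes the gap. The *order* of a test is the size of its conditioning set. Our results are as follows.

1. Two locally faithful networks of bounded degree can agree on every test of order up to $cn$ and still require different orientations (Theorem 1). An explicit planar example with two parents per node gives order $\sqrt n-3$ (Theorem 2).
2. On one network of the first pair, any algorithm that relies on those test outcomes makes at least $n/6$ structural errors in expectation. Valid tests of higher order have almost no power below exponential sample size (Theorem 3).
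3. *MMHC*, with the settings of Section 4, reconstructs either network exactly from $O(\log n)$ samples (Theorem 4).
4. At bounded degree, an order linear in the treewidth always suffices. Both constructions are therefore optimal up to constant factors (Theorem 5).

To our knowledge, no earlier example of bounded degree needs an order that grows with $n$ at all.

## 2. Background

Variables are written in upper case and sets of variables in bold. The set of all variables is $\mathcal V$, and $n=|\mathcal V|$. Variables are discrete. Entropy $H$ and conditional mutual information $I$ are measured in bits. For single variables $X$ and $Y$, we write $Ind_P(X;Y|\mathbf Z)$ if $I_P(X;Y|\mathbf Z)=0$, and $Dep_P(X;Y|\mathbf Z)$ otherwise. A Bayesian network $\langle\mathcal G,P\rangle$ consists of a DAG and a distribution that is Markov to it. The parents of $X$ in $\mathcal G$ are $\mathbf{Pa}_X^{\mathcal G}$.

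*Definition 1.* A network is *locally faithful* if $Dep_P(X;Y|\mathbf Z)$ holds for all adjacent $X,Y$ and all $\mathbf Z\subseteq\mathcal V\setminus\{X,Y\}$.

*Definition 2.* The *loss* of a DAG $\mathcal D$ is

$$Loss_P(\mathcal D)=\sum_{X\in\mathcal V}H(X|\mathbf{Pa}_X^{\mathcal D})-H(\mathcal V).$$

We say that $\mathcal D$ is *within* an undirected graph $\Gamma$ if its skeleton is a subgraph of $\Gamma$.

The loss is the Kullback-Leibler divergence from $P$ to its best approximation with structure $\mathcal D$. It is nonnegative, and it vanishes exactly when $P$ is Markov to $\mathcal D$.

*Definition 3.* A *constraint-based algorithm* obtains information about the data only through the accept or reject outcomes of tests of $Ind(X;Y|\mathbf Z)$. It may be adaptive and randomized, and its running time is unrestricted.

Structural errors are counted by the Structural Hamming Distance (*SHD*) of Tsamardinos et al. (2006). This is the number of pairs on which two partially directed graphs differ, where a DAG is represented by the pattern of its equivalence class. It satisfies the triangle inequality.

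We use two standard devices.

- In a *product* of distributions, the components are drawn independently and each variable holds the tuple of its values in them (cf. Geiger & Pearl, 1993). Entropies, informations and losses add. Thus a dependence holds in the product exactly when it holds in some component.
- In a *linear* distribution, a vector $\omega$ is uniform in a vector space over $\mathbb F_2$, and each variable holds a possibly empty list of linear functions of $\omega$. Entropies are then ranks, so all informations and losses are integers.

## 3. Two networks that low-order tests cannot tell apart

**Theorem 1.** *There are constants $c>0$, $\Delta$ and $q$ with the following property. For every sufficiently large $s$ there are networks $\langle\mathcal G,P\rangle$ and $\langle\mathcal G',P'\rangle$ on the same $n=3s-1$ variables, each variable having $q$ values, such that:*

1. *The networks have the same skeleton $\Gamma$, of maximum degree at most $\Delta$. Both are locally faithful, and every conditional dependence carries at least one bit.*
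2. *$Ind_P(X;Y|\mathbf Z)\Leftrightarrow Ind_{P'}(X;Y|\mathbf Z)$ whenever $|\mathbf Z|\le cn$.*
3. *Every DAG within $\Gamma$ other than $\mathcal G$ has loss at least 1 for $P$, and likewise for $\mathcal G'$ and $P'$. Moreover, $SHD(\mathcal G,\mathcal G')>n/3$.*

By local faithfulness, every DAG to which $P$ is Markov contains the adjacencies of $\Gamma$. Hence $\mathcal G$ is the unique sparsest such DAG, and the learning problem has a well-defined answer. We now give the construction. All proofs are in Appendix A.

### 3.1. A circuit with a hidden parity

We need two published results.

**Fact 1** (Spielman, 1996). *There is $\delta>0$ such that for every large $s$ there is a circuit over $\mathbb F_2$ with values $y_1,\dots,y_s$ and the following properties. The first $m$ values are inputs, where $\delta s\le m<s$. Each later value is a sum of at most two earlier ones, and each value is used at most twice. Every nonzero input makes at least $\delta s$ values nonzero.*

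Spielman constructs binary linear codes of constant rate and constant relative distance, with encoding circuits of linear size. The form above follows by reducing fan-in and fan-out with binary trees and padding with zero gates.

**Fact 2** (see Hoory, Linial & Wigderson, 2006). *There is $h>0$ such that for every large $s$ there is a graph of bounded degree on $\{1,\dots,s\}$ in which every set of $k\le s/2$ vertices has at least $hk$ neighbors outside itself.*

Let $\Lambda$ be the union of this expander, the path $1,2,\dots,s$, and a clique on each gate together with its operands. Then $\Lambda$ has bounded degree. Let $\mathcal C\subseteq\mathbb F_2^s$ be the space of all value vectors of the circuit.

Fix a constant $0<\gamma<h\delta$ so small that $\sum_{i\le\gamma s}\binom si<2^{m-1}$ for all large $s$. The $2^{m-1}$ sets $J\subseteq\{2,\dots,m\}$ define distinct functions

$$\varphi(y)=y_1+\sum_{j\in J}y_j$$

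on $\mathcal C$. By counting, we can choose $J$ so that

$$\varphi\text{ does not agree on }\mathcal C\text{ with any sum of at most }\gamma s\text{ coordinates.}\tag{1}$$

In particular, $J\ne\emptyset$. Define the partial sums $p_j=\sum_{i\in J,\,i\le j}y_i$. Then $p_1=0$ and $\varphi=y_1+p_s$.

### 3.2. The graphs

The variables are $A_1,\dots,A_s$, $B_1,\dots,B_s$ and $R_2,\dots,R_s$. The skeleton $\Gamma$ has three kinds of edges:

- *root edges* $R_jA_j$ and $R_jB_j$, for $j\ge2$;
- *block edges* $A_iA_j$ and $B_iB_j$, for each edge $ij$ of $\Lambda$;
- *cross edges* $A_jB_j$ for all $j$, together with $A_sB_1$ and $B_sA_1$.

Let $\mathcal G_0$ consist of the root edges, directed away from $R_j$, and the block edges, directed toward the larger index. The DAG $\mathcal G$ adds all cross edges, directed from the $A$ variables to the $B$ variables. The DAG $\mathcal G'$ adds them in the opposite direction. Throughout, a prime denotes the mirror image obtained by exchanging $A_j$ and $B_j$ for all $j$.

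### 3.3. The distributions

**The parity component $P_{par}$.** Draw $y$ uniformly from $\{y\in\mathcal C:\varphi(y)=0\}$. The variable $B_j$ holds $y_j$, and $A_j$ holds $p_j$. For $j\in J$, the variable $R_j$ holds $y_j$.

**The mask component $P_{mask}$.** Draw $y$ uniformly from all of $\mathcal C$. For an assignment $f$ of bits to the edges of $\Lambda$, let $\partial f(j)$ be the sum of the bits on the edges at $j$. Draw $f$ uniformly subject to

$$\partial f(j)=\begin{cases}y_j&\text{if }j\in J\cup\{1\},\\0&\text{otherwise,}\end{cases}\qquad\text{for all }j<s.\tag{2}$$

Summing these equations gives $\partial f(s)=\varphi(y)$. The variables hold the same functions of $y$ as in $P_{par}$. In addition, every $A_j$ holds $\varphi(y)$, and $B_j$ holds the bits of $f$ on the edges at $j$.

Let the constant $K$ bound the number of bits that any variable holds in $P_{par}$, $P_{mask}$ and $P'_{mask}$ together.

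**The edge component $P_{edge}$.** The endpoints of each edge of $\Gamma$ share a fresh random string. It has $2K+3$ bits for a root edge and one bit for any other edge.

**The collider component $P_{col}$.** For each block edge $A_iA_j$ with $i<j$, the variables $A_i$ and $R_j$ hold fresh independent strings of $K+1$ bits, and $A_j$ holds their sum. The same is done for each block edge $B_iB_j$.

Finally, set

$$P=P_{edge}\times P_{col}\times P_{mask}\times P'_{mask}\times P_{par}.$$

The mirror image $P'$ differs only in having $P'_{par}$ as its last factor. We pad all variables with zeros to a common length.

The parity component forces $A_s\to B_1$, because $y_1$ must be copied from a sum computed along the $A$ variables. The mask component can be generated in either direction. It also has every low-order dependence of the parity component. Adding the parity component therefore strengthens some low-order dependencies without creating any.

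### 3.4. A planar example

The constants in Theorem 1 are inherited from codes and expanders. A smaller, explicit example is available on the grid.

**Theorem 2.** *For every $L\ge4$ there are two locally faithful networks whose skeleton is the $L\times L$ grid, with at most two parents and 16 bits per variable, that have the same independencies of order at most $L-3$. Every acyclic orientation of the grid has loss at least 1 for one of them.*

## 4. Constraint-based orientation vs. MMHC

We give the constraint-based algorithm considerable help. It knows $\Gamma$, $P$ and $P'$, and has only to decide which distribution generated the data. It receives correct answers to as many tests of order at most $cn$ as it wishes.

It may also run statistical tests of higher order on the sample. Such a test is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every distribution that satisfies the tested independence.

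**Theorem 3.** *Suppose that such an algorithm runs at most $t$ tests of order above $cn$, each valid at level $\alpha$, on $N$ independent samples. Then, for one of the two networks of Theorem 1, the expected SHD of its output is at least*

$$\left(1-t\alpha-tN^2\,2^{-cn}\right)\frac n6.$$

*MMHC* performs a test only when it has five samples per cell on average. Any algorithm that follows this rule has $t=0$ unless $N>2^{cn}$. The theorem shows that a better test statistic does not remove the obstacle. For example, if $t$ is polynomial and $t\alpha\le0.05$, then an expected *SHD* of $o(n)$ on both networks requires $N=2^{\Omega(n)}$.

We now consider *MMHC* with the following settings.

1. *MMPC* conditions on at most $\Delta$ variables. It rejects independence when $G^2>N\ln2$, that is, when the empirical conditional mutual information exceeds half a bit.
2. The search is the published one. It starts from the empty graph and uses BDeu with a fixed equivalent sample size and a fixed prior penalty per edge. It keeps a TABU list and stops after 15 moves without a new best score.
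3. When adding $X\to Y$ and adding $Y\to X$ score equally, the search prefers the edge whose tail comes first in the variable list. The $R_j$ are listed first. The list is the same for $P$ and $P'$.

**Theorem 4.** *There is a constant $C$ such that, for $0<\varepsilon<1$ and $N\ge C\log(n/\varepsilon)$, MMHC with these settings returns $\mathcal G$ on $N$ samples from $P$, and $\mathcal G'$ on $N$ samples from $P'$, each with probability at least $1-\varepsilon$.*

The decisive step comes after the search has built $\mathcal G_0$. Among the moves it compares are $A_s\to B_1$ and $B_s\to A_1$, whose gains are the pairwise informations $I(A_s;B_1)$ and $I(B_s;A_1)$. Both are positive under both distributions, but which is larger depends on the distribution. One comparison of two strengths thus reveals something that all test outcomes of order at most $cn$ together do not.

The distributions $P$ and $P'$ are not faithful. However, faithfulness does not help tests that have a detection threshold.

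**Corollary 1.** *For every $0<\eta\le1/400$ there are strictly positive distributions, faithful to $\mathcal G$ and $\mathcal G'$ respectively, for which Theorem 4 holds and every $I(X;Y|\mathbf Z)$ of order at most $cn$ is either at most $4\eta$ in both or at least $1-4\eta$ in both. An algorithm that only compares these quantities with thresholds in $(4\eta,1-4\eta)$ has expected SHD at least $n/6$ on one of them.*

## 5. Orders that suffice

**Theorem 5.** *Let $\langle\mathcal G,P\rangle$ be any network whose skeleton $\Gamma$ has maximum degree $\Delta$ and treewidth $w$. Let $\mathcal D$ be a DAG within $\Gamma$, and put $k=(\Delta+1)(w+1)$.*

1. *$Loss_P(\mathcal D)$ is a sum of at most $nk$ terms $I(X;Y|\mathbf Z)$, in each of which $|\mathbf Z|\le k-2$ and $\mathbf Z$ d-separates $X$ from $Y$ in $\mathcal D$.*
2. *If $P$ is strictly positive and satisfies all d-separations of $\mathcal D$ of order less than $\Delta^2$, then $P$ is Markov to $\mathcal D$.*

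By the first part, at bounded degree the tests of order $O(w)$ determine exactly which orientations have zero loss. Conversely, add isolated variables to the networks of Theorem 1. For every large $w$ and every $n\ge w$, this gives networks of treewidth at most $w$ that need order $\Omega(w)$. The worst-case order is therefore $\Theta(w)$ for sufficiently large fixed bounds on the degree and the domains.

Planar graphs have treewidth $O(\sqrt n)$, so Theorem 2 is also tight up to a constant factor.

## 6. Related work

Cowell (2001) showed that tests and scores can be matched so that they select the same network when a variable ordering is given. Scutari, Graafland and Gutiérrez (2019) compared the two approaches empirically without that assumption. For polyforests, Gao, Wang and Aragam (2025) relate optimal structure learning to optimal independence testing. Choo et al. (2024) learn polytrees of bounded in-degree from a known skeleton with a nearly optimal number of samples.

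Local faithfulness is the adjacency-faithfulness of Ramsey, Spirtes and Zhang (2006). Their conservative *PC* algorithm marks a triple as ambiguous when tests on neighboring variables disagree. Jahn et al. (2026) extend this approach to larger neighborhoods in Gaussian models.

The closest earlier separation is due to Raskutti and Uhler (2018). They show that the sparsest Markov DAG can be identifiable when the assumptions of *PC* fail, and they find it with tests of order up to $n-2$. Our networks satisfy their assumption. Theorem 1 therefore shows that, on discrete data, every constraint-based algorithm that is correct under that assumption needs linear order, even at bounded degree.

Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterize what low-order tests reveal under faithfulness. There the ambiguity disappears once the order reaches the maximum in-degree. For faithful Markov networks, Korhonen, Fomin and Parviainen (2024) show that the necessary order is the maximum pairwise connectivity, which is at most the degree. Franquesa Monés, Zhang and Uhler (2026) bound the number of tests in terms of a clique size. Our lower bound allows arbitrarily many low-order tests.

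Several ingredients come from elsewhere. Hiding the terms of a sum with random bits on the edges of a graph is the idea of Chaum (1988), and protecting a circuit against a limited number of probes is the subject of Ishai, Sahai and Wagner (2003). The grid example uses boundary conditions like those of Bravyi and Kitaev (1998). The treatment of high-order tests follows the hardness arguments of Shah and Peters (2020) and Neykov, Balakrishnan and Wasserman (2021). The first part of Theorem 5 is a short consequence of a theorem of Chickering (2002). Chechetka and Guestrin (2007) use treewidth in a related way to certify independencies from small marginals.

## 7. Discussion, limitations, and future work

The lower bound concerns the outcomes of tests between single variables, and it assumes that the low-order outcomes are correct. It does not cover methods that use the values of the test statistics, or that extract information from the errors of the tests.

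Theorem 4 concerns our two networks and the stated settings. It gives no general guarantee for hill-climbing, and its constant is large.

Our distributions contain deterministic relations. By the second part of Theorem 5, zeros are unavoidable when tests are exact, and the positive distributions of Corollary 1 may have very small table entries. We do not know whether a comparable separation holds for thresholded tests when all entries are bounded below by a constant. We also do not know whether the guaranteed loss of a wrong orientation can be raised from one bit to $\Omega(n)$ bits while the order remains linear.

## 8. Conclusion

Under local faithfulness, tests of constant order identify a skeleton of bounded degree. Orienting that skeleton from test outcomes can require linear order and exponentially many samples, on networks that *MMHC* learns from logarithmically many. In this setting, no constraint-based replacement for the search phase can match its finite-sample performance on every network.

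## Appendix A: Proofs

### A.1. Proof of Theorem 1

**Lemma 1.** *In a linear distribution, $Dep(X;Y|\mathbf Z)$ holds if and only if there is a* witness: *sums $\xi,\psi,\zeta$ of bits held by $X,Y,\mathbf Z$ respectively, with $\xi+\psi+\zeta\equiv0$, and a vector $\omega$ at which all bits of $\mathbf Z$ vanish and $\xi(\omega)=1$.*

**Proof:** Let $U_X,U_Y,U_Z$ be the spans of the functions held. Then

$$I(X;Y|\mathbf Z)=\dim\big((U_X+U_Z)\cap(U_Y+U_Z)\big)-\dim U_Z.$$

This is positive exactly when some $\xi\in U_X$ lies in $U_Y+U_Z$ but not in $U_Z$. A function lies outside $U_Z$ exactly when it is nonzero at some common zero of $U_Z$. □

Let $\mathcal G_1$ be $\mathcal G_0$ with the edge $A_s\to B_1$ added.

**Lemma 2.** *$P_{par}$, $P_{mask}$ and $P'_{mask}$ are Markov to $\mathcal G_1$.*

**Proof:** It suffices to generate each variable from its parents and fresh random bits.

For $P_{mask}$, each $R_j$ with $j\in J$ draws $y_j$. The variable $A_1$ draws a bit $\sigma$. Each later $A_j$ copies $\sigma$ and computes $p_j$ from $A_{j-1}$ and $R_j$. Then $B_1$ sets $y_1=p_s+\sigma$. Each later $B_j$ copies its input from $R_j$, draws a fresh input, or evaluates its gate. Thus $y$ is uniform on $\mathcal C$ and $\sigma=\varphi(y)$.

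Each $B_j$ also copies $f$ on its incoming block edges. If $j<s$, it has an outgoing block edge, and it draws the bits on its outgoing block edges uniformly subject to (2). This generates $P_{mask}$. Fixing $\sigma=0$ and omitting $f$ generates $P_{par}$.

The claim for $P'_{mask}$ is the mirror image of the claim that $P_{mask}$ is Markov to $\mathcal G_0$ plus $B_s\to A_1$. To see the latter, generate the $R$ and $B$ variables as before, but let $B_1$ draw $y_1$ afresh. Then $A_1$ reads $\varphi(y)=\partial f(s)$ from $B_s$, and the remaining $A_j$ proceed as before. □

**Lemma 3.** *If a DAG within $\Gamma$ contains $\mathcal G_0$ but not $A_s\to B_1$, then its loss for $P_{par}$ is at least 1.*

**Proof:** The only possible parent of $B_1$ is $A_1$, which holds the constant $p_1=0$. The $R_j$ have no parents, so they are not descendants of $B_1$. The Markov condition would therefore make $y_1$ independent of $(y_j)_{j\in J}$. But $y_1$ is their sum and is not constant. Hence the loss is a positive integer. □

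**Lemma 4.** *If $|\mathbf Z|+2\le\gamma s$ and $Dep(X;Y|\mathbf Z)$ holds in $P_{par}$, then it holds in $P_{mask}$.*

**Proof:** Take a witness $\xi,\psi,\zeta,y$ for $P_{par}$. We transfer first the relation and then the vector.

As a linear function on $\mathcal C$, the sum $\xi+\psi+\zeta$ vanishes on the kernel of $\varphi$. It therefore equals $0$ or $\varphi$. In the first case, the relation already holds in $P_{mask}$.

In the second case, $\mathbf Z\cup\{X,Y\}$ contains some $A_j$. Otherwise each of these variables would hold at most one coordinate of $y$, contradicting (1). In $P_{mask}$, this $A_j$ holds $\varphi$. Add that bit to whichever of $\xi,\psi,\zeta$ corresponds to $A_j$. The modified relation holds in $P_{mask}$. Since $\varphi(y)=0$, we still have $\xi(y)=1$.

Now let $S=\{j:B_j\in\mathbf Z\}$, so that $y$ vanishes on $S$. Each gate equation involves a clique of $\Lambda$, and the part of that clique outside $S$ lies in a single component of $\Lambda-S$. Hence the restriction of $y$ to any component, extended by zeros, belongs to $\mathcal C$. By Fact 1, every component on which $y$ is nonzero has at least $\delta s$ vertices.

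Suppose there were two such components. The smaller would have at least $h\delta s>|S|$ outside neighbors by Fact 2, yet all its outside neighbors lie in $S$. So the support of $y$ lies in one component.

The set $\{j\in J\cup\{1\}:y_j=1\}$ lies in that component, and it has even size because $\varphi(y)=0$. Pair its elements, join each pair by a path inside the component, and let $f$ be the sum of these paths modulo 2. Then $(y,f)$ satisfies (2), and $f$ vanishes on every edge that touches $S$. Since also $\varphi(y)=0$, all bits held by $\mathbf Z$ in $P_{mask}$ vanish at $(y,f)$. This completes a witness for $P_{mask}$. □

**Proof of Theorem 1:** The degrees and domains are bounded by construction. The edge component gives local faithfulness. The distributions are linear, so each dependence carries at least one bit.

By Lemma 4 and its mirror image, both $P$ and $P'$ have the same dependencies of order at most $\gamma s-2$ as the product of their four common components. Part 2 follows with $c=\gamma/4$ for large $s$.

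Now consider a DAG within $\Gamma$. Its loss for $P_{edge}$ is the total length of the strings on its missing edges.

In a triple of $P_{col}$, the three strings are pairwise independent, and any two determine the third. The triple therefore has loss 0 if one of its variables has the other two as parents, and loss $K+1$ otherwise. Since $A_i$ and $R_j$ are not adjacent, the first case means $A_i\to A_j\leftarrow R_j$, and similarly for the $B$ variables. We then call the triple *complete*.

These observations and Lemma 2 show that $\mathcal G$ has loss 0. Conversely, a DAG of loss 0 contains every edge of $\Gamma$ and completes every triple, so it contains $\mathcal G_0$. By Lemma 3 it contains $A_s\to B_1$. It therefore contains the directed path

$$A_1\to\dots\to A_s\to B_1\to\dots\to B_s,$$

and acyclicity fixes all remaining edges. The DAG is thus $\mathcal G$, and every other DAG within $\Gamma$ has a positive integer loss.

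In particular, $\mathcal G$ is alone in its equivalence class. By symmetry so is $\mathcal G'$, and $SHD(\mathcal G,\mathcal G')=s+2>n/3$. □

### A.2. Proof of Theorem 2

For a set $S$ of grid vertices, define a distribution $\Phi_S$ as follows. Draw bits $f$ on the grid edges uniformly subject to $\partial f(v)=0$ for all $v\notin S$, and let each vertex hold the bits on its edges. Let $C_1$ and $C_L$ be the first and last columns.

The first distribution is the product of $\Phi_\emptyset$, $\Phi_{C_1\cup C_L}$, $\Phi_{C_L}$ and one shared bit per edge. The second has $\Phi_{C_1}$ in place of $\Phi_{C_L}$. A half-turn of the grid exchanges the two. Each variable holds at most 16 bits, and the shared bits give local faithfulness.

*The Markov condition.* Direct all edges rightward and downward. The only sink lies in $C_L$. Each vertex copies its incoming bits and draws its outgoing bits subject to its equation, if it has one. The equation at the sink is either absent or, in $\Phi_\emptyset$, implied by the others. Hence the first distribution is Markov to this DAG, and the second is Markov to its reversal.

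*No common orientation.* For $L\ge4$, any two neighbors of a vertex $v$ are joined by a path that avoids $v$ and its other neighbors. One can go through a diagonal vertex or make a detour at distance two. If $v\in C_L$, each neighbor is likewise joined to $C_L$ by such a path, possibly of length zero. Together with the edges at $v$, these paths give solutions of the equations of $\Phi_{C_L}$ that vanish at the other neighbors of $v$.

Consequently, in any acyclic orientation, a vertex with $d$ children has entropy at least $d-1$ given its parents under $\Phi_{C_L}$. The entropy is at least $d$ if the vertex is in $C_L$. The joint entropy is $e-(L^2-L)$, where $e$ is the number of edges. Summing over vertices shows that each sink outside $C_L$ contributes at least 1 to the loss. The same holds for $\Phi_{C_1}$ and sinks outside $C_1$. Every DAG has a sink, and no vertex lies in both columns.

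*Equal independencies.* Let $X,Y$ be nonadjacent and dependent given $\mathbf Z$ in $\Phi_{C_L}$. Put $\mathbf T=\mathbf Z\cup\{X,Y\}$, and suppose $|\mathbf T|<L$. It suffices to show that the dependence also holds in $\Phi_\emptyset$ or in $\Phi_{C_1\cup C_L}$.

Take a witness, with vector $f$. Its relation is a sum of the equations at the vertices of some set $S$ disjoint from $C_L$. It involves only edges that touch $\mathbf T$, so $S\setminus\mathbf T$ is a union of components of the grid minus $\mathbf T$.

Write $f(X,W)$ for the sum of $f$ over the edges between $X$ and $W$. The vector $f$ vanishes on the edges at $\mathbf Z$, and $\partial f(X)=0$ if $X\in S$. Hence $1=\xi(f)=\sum_W f(X,W)$, where the sum runs over those components. Choose one with $f(X,W)=1$. Summing the equations in $W$ gives

$$f(X,W)+f(Y,W)+f(\mathbf Z,W)=0,\tag{3}$$

so $f(Y,W)=1$. If $W$ misses $C_1$, then (3) and $f$ form a witness for $\Phi_{C_1\cup C_L}$.

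Suppose instead that $W$ meets $C_1$. Some row and some column avoid $\mathbf T$. Their union is connected and meets $C_L$, so it is disjoint from $W$. Thus $W$ lies strictly to the left of that column, and so do its neighbors $X$ and $Y$.

Delete from the support of $f$ all edges that touch $W$. Outside $C_L$, the remaining edge set has odd degree exactly at $X$ and $Y$. It therefore joins $X$ to $Y$, or joins each of them to $C_L$. In the second case both paths meet the chosen column. In either case, $X$ and $Y$ are joined by a path that avoids $W\cup\mathbf Z$. Closing this path through $W$ gives a cycle, which together with (3) is a witness for $\Phi_\emptyset$. □

### A.3. Proof of Theorem 3

Fix a test with $|\mathbf Z|>cn$. Every vertex of $\Gamma$ has degree at least two, so $\mathbf Z$ touches at least $|\mathbf Z|$ edges. By the edge component, two samples agree on $\mathbf Z$ with probability at most $2^{-cn}$.

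For each possible value $\mathbf z$, independently draw one complete instance $\mathbf v_{\mathbf z}$ from $P(\cdot|\mathbf z)$. Let $Q$ be the random distribution that draws $\mathbf z$ from $P$ and outputs $\mathbf v_{\mathbf z}$. In $Q$, every variable is a function of $\mathbf Z$. The tested independence therefore holds, and the test rejects with probability at most $\alpha$.

Given any $N$ distinct values of $\mathbf Z$, a sample from $Q$, averaged over $Q$, has the same law as a sample from $P$. Hence the test rejects under $P$ with probability at most $\alpha+N^22^{-cn}$. The same bound holds under $P'$.

Now fix the random choices of the algorithm, and consider the run in which every high-order test accepts. By Theorem 1, this run and its output $\mathcal O$ are the same under $P$ and $P'$. Under either distribution, the actual run departs from it with probability at most $\beta=t\alpha+tN^22^{-cn}$. We may assume $\beta<1$. The two expected errors then sum to at least

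$$(1-\beta)\big(SHD(\mathcal O,\mathcal G)+SHD(\mathcal O,\mathcal G')\big)\ge(1-\beta)\,\frac n3.$$

Averaging over the random choices completes the proof. □

### A.4. Proofs of Theorem 4 and Corollary 1

By symmetry it suffices to treat $P$. There are at most $n^{\Delta+2}$ nonempty sets of at most $\Delta+2$ variables, each with a bounded number of cells. We apply Hoeffding's inequality, a union bound and the uniform continuity of entropy. For large $C$, all the empirical entropies of these sets are within $1/400$ of the true values with probability at least $1-\varepsilon$. Assume this event.

*The skeleton.* All tests performed by *MMPC* are correct. By local faithfulness, the neighbors of each target enter its candidate set and are never removed. For a nonadjacent pair, take the later variable in a topological order of $\mathcal G$ as the target. Its parents separate the pair, so the earlier variable is absent from its final candidate set. The symmetry correction then removes the pair. Thus *MMPC* returns $\Gamma$.

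*The scores.* For fixed $a>0$, Stirling's formula gives $\ln\Gamma_{\!E}(k+a)=k\ln k-k+O(\ln(k+2))$ over integers $k\ge0$, where $\Gamma_{\!E}$ is Euler's gamma function. Each local log-score, in bits and including the edge penalty, therefore equals $-N\hat H(X|\mathbf{Pa}_X)+O(\log N)$.

For large $C$, each local score divided by $N$ is thus within $1/100$ of $-H(X|\mathbf{Pa}_X)$. It follows that the score correctly ranks any two DAGs that differ in at most 30 parent sets and whose losses differ by at least 1.

*The search.* Call the decrease in loss the *gain* of a move. Together, $P_{par}$, $P_{mask}$ and $P'_{mask}$ contribute at most $K$ to any gain, and at least 0 to the gain of an addition. The search passes through four stages.

1. *The graph consists of some but not all root edges, directed as in $\mathcal G_0$.* Adding a missing root edge gains at least $2K+3$. Any other move gains at most $1+(K+1)+K$. So a root edge is added. Neither endpoint has a parent, so the two directions give equivalent DAGs and equal scores. The tie rule directs the edge away from $R_j$.

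2. *The graph consists of all root edges and some but not all block edges of $\mathcal G_0$.* Adding a missing edge of $\mathcal G_0$ completes a triple and gains at least $K+2$. Any other move completes no triple and gains at most $K+1$. So the search reaches $\mathcal G_0$.

3. *The graph is $\mathcal G_0$.* A deletion or reversal destroys a complete triple and has negative gain. Let $\ell$ be the combined loss of $\mathcal G_0$ for the parity component and the two masks. By Lemma 2, adding $A_s\to B_1$ gains $\ell+1$. By Lemma 3, any other addition gains at most $\ell$. So the search moves to $\mathcal G_1$.

4. *The graph contains $\mathcal G_1$ and is a proper subgraph of $\mathcal G$.* Its loss is the number of missing cross edges. Adding one as in $\mathcal G$ gains 1, while the opposite direction creates a cycle. Deletions and reversals gain at most 0. So the search reaches $\mathcal G$.

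Every move so far increased the number of edges, so none was forbidden by the TABU list. Any other DAG reached within 15 further moves differs from $\mathcal G$ in at most 30 parent sets and has loss at least 1. It therefore scores less than $\mathcal G$, and the search stops and returns $\mathcal G$. □

**Proof of Corollary 1:** For a fixed DAG and finite domains of size at least two, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). We can therefore approximate $P$ and $P'$ by positive, faithful distributions so closely that every marginal entropy changes by at most $\eta$. Each conditional mutual information then changes by at most $4\eta$.

This gives the stated dichotomy, and the *SHD* bound follows as in A.3 with $t=0$. The proof of Theorem 4 needs only that the empirical entropies lie within $1/200$ of those of $P$, so it also applies. □

### A.5. Proof of Theorem 5

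Write $\mathcal D\le\mathcal K$ if every d-separation of $\mathcal K$ holds in $\mathcal D$. An edge $X\to Y$ is *covered* if $\mathbf{Pa}_Y=\mathbf{Pa}_X\cup\{X\}$. We use the following result.

**Fact 3** (Chickering, 2002, Theorem 4). *If $\mathcal D\le\mathcal K$, then $\mathcal D$ can be transformed into $\mathcal K$ by edge additions and reversals of covered edges, with every intermediate graph a DAG that is $\le\mathcal K$.*

*Part 1.* Take a tree decomposition of $\Gamma$ of width $w$, and add to each bag all neighbors of its members. The result is a tree decomposition with bags of size at most $k$, in which any two vertices at distance at most two share a bag. Turning the bags into cliques gives a chordal graph with at most $nk$ edges and no clique larger than $k$. Orient it acyclically without v-structures to obtain $\mathcal K$.

The d-separations of $\mathcal K$ are the separations of this chordal graph, which contains the moral graphs of $\mathcal G$ and $\mathcal D$. Hence $\mathcal G\le\mathcal K$ and $\mathcal D\le\mathcal K$, and $Loss_P(\mathcal K)=0$.

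Apply Fact 3. A covered reversal leaves the loss unchanged. Adding $X\to Y$ when $Y$ has parents $\mathbf Z$ lowers the loss by $I(X;Y|\mathbf Z)$. Before that addition, $X$ is a non-descendant of $Y$, so $\mathbf Z$ d-separates them. The moves never create d-separations, so this one also holds in $\mathcal D$.

After the addition, no two members of $\mathbf Z\cup\{X,Y\}$ are d-separated by all the remaining variables. They therefore form a clique of the chordal graph, and $|\mathbf Z|\le k-2$. There are at most $nk$ additions, which proves the claim.

*Part 2.* Let $V_1,\dots,V_n$ be a topological order of $\mathcal D$. We show by downward induction on $i$ that $P(V_i|V_1,\dots,V_{i-1})=P(V_i|\mathbf{Pa}_{V_i}^{\mathcal D})$. If this holds for all later indices, then

$$P(V_1,\dots,V_i)=\frac{\prod_{j}P(V_j|\mathbf{Pa}_{V_j}^{\mathcal G})}{\prod_{j>i}P(V_j|\mathbf{Pa}_{V_j}^{\mathcal D})},$$

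where positivity allows us to fix the later variables at arbitrary values.

Each factor involves variables at pairwise distance at most two in $\Gamma$. Hence the conditional law of $V_i$ given its predecessors depends only on the predecessors within distance two. There are at most $\Delta^2$ of these. By the chain rule, the assumed independencies make $V_i$ independent of the non-parents among them, given its parents. This completes the induction. □
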